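# On the Lift-and-Project Ranks of Minor-Closed Classes of Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many rounds of the Lovász–Schrijver operators are needed to pass from the fractional stable set polytope to the stable set polytope. For the operator $N_0$, we determine the order of the worst case on every minor-closed class of graphs. On graphs with at most $n$ nodes it is $O(1)$, $\Theta(\log n)$, $\Theta(\sqrt n)$ or $\Theta(n)$. It is bounded exactly when the class excludes a *crossed ladder* and a *triangle ladder*; these are planar graphs of path-width at most three. The symmetric operator $N$ and the semidefinite operator $N_+$ need the same order of rounds as $N_0$ on every minor-closed class, except possibly those containing all triangle ladders but not all crossed ladders. On the smallest such class, two rounds of $N$ suffice. Unlike the Sherali–Adams rank, none of the three ranks is bounded in terms of tree-width.

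**Keywords:** stable set problem, lift-and-project, graph minors, tree-width

**AMS Subject Classification:** 90C10, 90C27, 05C83

## 1 Introduction

Many discrete optimization problems come with an easy linear programming relaxation. Lift-and-project methods tighten this relaxation in rounds until only the convex hull of the integer solutions is left, and their cost is governed by the number of rounds. When the problem is defined on a graph, one would like to read this number off the structure of the graph. We consider this question for the stable set problem on minor-closed classes.

Let $P\subseteq[0,1]^V$ be compact and convex, and let $P_I:=\operatorname{conv}(P\cap\{0,1\}^V)$. We write $\hat x:=\binom1x$ and index the new coordinate by $0$. Let $K(P)$ be the cone generated by $\{\hat x:x\in P\}$, and let $e_v$ denote a unit vector. Define

$$M_0(P):=\left\{Y:\ \operatorname{diag}(Y)=Ye_0=Y^Te_0,\ \ Ye_v,\,Y(e_0-e_v)\in K(P)\ \ \forall v\in V\right\},$$

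$$N_0(P):=\{x:\ \hat x=Ye_0\text{ for some }Y\in M_0(P)\}.$$

Requiring $Y$ to be symmetric gives $M(P)$ and $N(P)$. Requiring it to be positive semidefinite as well gives $M_+(P)$ and $N_+(P)$. These operators are due to Lovász and Schrijver [13]; see [4, 18] for related ones. The *ranks* $r_0(P)\ge r(P)\ge r_+(P)$ are the numbers of rounds of $N_0$, $N$ and $N_+$ needed to reach $P_I$.

The ranks of a graph $G$ are those of

$$\mathrm{FRAC}(G):=\{x\in[0,1]^{V(G)}:\ x_u+x_v\le1\ \ \forall uv\in E(G)\},$$

whose integer hull is the stable set polytope $\mathrm{STAB}(G)$. We abbreviate $N^k(\mathrm{FRAC}(G))$ to $N^k(G)$. For a nonempty class $\mathcal G$, let $r_0(\mathcal G,n)$, $r(\mathcal G,n)$ and $r_+(\mathcal G,n)$ be the largest ranks among its graphs with at most $n$ nodes.

One round of $N_0$ or $N$ adds exactly the odd-cycle inequalities [13]. Hence series-parallel graphs, that is, graphs of tree-width at most two, have rank at most one [7]. At the other extreme, for every $k$ there is a graph with $3k$ nodes and $N_+$-rank $k$ [3]. Lipták and Tunçel [12] studied the ranks under graph operations and proposed the *Rank Conjecture*, that $r_0(G)=r(G)$ for all $G$. Au and Tunçel [2] showed that the second $N_0$- and $N$-relaxations can differ, and asked how far such differences extend. For the Sherali–Adams hierarchy, Bienstock and Ozbay [6] bounded the rank in terms of tree-width; see [10] for related lower bounds on extended formulations.

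For $N_0$, the boundary between bounded and unbounded rank is marked by two families of graphs. Start with two disjoint paths $u_0u_1\cdots u_\ell$ and $v_0v_1\cdots v_\ell$, called the *rails*.

- The *crossed ladder* $X_\ell$ has the additional edges $u_iv_{i+1}$ and $v_iu_{i+1}$ for $0\le i<\ell$.
- The *triangle ladder* $\Delta_\ell$ has, for $0\le i<\ell$, an additional node $c_i$ adjacent to $u_i$, $u_{i+1}$ and $v_i$.

Both graphs are planar and have path-width at most three. In the first two theorems, the implied constants depend on the class.

**Theorem 1.** *Let $\mathcal G$ be a minor-closed class of graphs. Then $r_0(\mathcal G,n)$ is*

1. *$O(1)$, if $\mathcal G$ excludes some crossed ladder and some triangle ladder;*
2. *$\Theta(\log n)$, if $\mathcal G$ contains all crossed ladders or all triangle ladders, but not all planar graphs;*
3. *$\Theta(\sqrt n)$, if $\mathcal G$ contains all planar graphs, but not all graphs;*
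4. *$\Theta(n)$, if $\mathcal G$ contains all graphs.*

The next theorem limits where symmetry or semidefiniteness can change this order.

**Theorem 2.** *The estimates of Theorem 1 also hold for $r(\mathcal G,n)$ and $r_+(\mathcal G,n)$, except possibly when $\mathcal G$ contains all triangle ladders but not all crossed ladders. The smallest such class consists of the minors of triangle ladders, and every graph in it has $N$-rank at most two.*

Thus, outside the exceptional classes, the Rank Conjecture holds for worst-case ranks up to constant factors, even with $N_+$ in place of $N$. As a by-product, the conjecture itself fails on long triangle ladders. We also obtain the dependence on tree-width.

**Theorem 3.** *Let $3\le t\le n^{1/3}$. For each of $N_0$, $N$ and $N_+$, the largest rank of a graph with at most $n$ nodes and tree-width at most $t$ is $\Theta(t\log n)$, with absolute constants. The lower bound is attained by planar graphs.*

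The structural part of the proof, in Section 3, is closest to the work of Huynh, Joret, Micek, Seweryn and Wollan [11] on excluding a ladder and of Rambaud [16] on excluding grids of bounded height. The lower bounds, in Section 4, follow the familiar scheme of an adversary who answers queries to variables (see [8]). Here the adversary maintains a direction in which the relaxation extends beyond a face of $\mathrm{STAB}(G)$. Section 5 combines the bounds.

## 2 Preliminaries

Graphs are simple, and multigraphs have no loops. Let $\mathcal N$ be any of the three operators. We use the following standard facts (see [9, 13]).

**(F1)** Suppose every coordinate of a map $\phi$ has the form $0$, $1$, $x_v$ or $1-x_v$, and $\phi(P)\subseteq P'$. Then $\phi(\mathcal N^k(P))\subseteq\mathcal N^k(P')$. (Replace $Y$ by $AYA^T$, where $A\hat x=\widehat{\phi(x)}$.)

**(F2)** $N_0(P)=\bigcap_{v\in V}\operatorname{conv}\{x\in P:x_v\in\{0,1\}\}$.

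**(F3)** $\mathcal N^k(P)\cap\{x_v=\epsilon\}=\mathcal N^k(P\cap\{x_v=\epsilon\})$ for $\epsilon\in\{0,1\}$.

We often view a point of $P_I$ as the mean of a random integer point. Two random vectors that have the same distribution on their common coordinates can be *glued* into one. The distribution of two $0,1$ variables is determined by their means together with the mean of their product, or with the probability that they differ.

### 2.1 A parameter for upper bounds

Let $H$ be a multigraph. An *$H$-system* has a variable for each node of $H$. For each edge $e$ it has a relation $R_e\subseteq\{0,1\}^{V_e}$, where $V_e$ consists of the ends of $e$ and finitely many further variables used by no other edge. The polytope of the system is

$$P=\{x\in[0,1]^V:\ x|_{V_e}\in\operatorname{conv}R_e\ \ \forall e\in E(H)\},$$

where $V$ is the set of all variables. Let $\rho(H)$ be the supremum of $r_0(P)$ over all $H$-systems. Since $\mathrm{FRAC}(G)$ is the polytope of a $G$-system, $r_0(G)\le\rho(G)$.

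**Lemma 4.**

*(a) The parameter $\rho$ is monotone under taking subgraphs, is zero on forests, and equals its maximum over the blocks.*

*(b) For every node $v$, $\rho(H)\le\rho(H-v)+1$.*

*(c) Suppose $H$ arises from $H'$ by replacing each edge $e$ with a multigraph $H_e$ that meets the rest only in the ends of $e$. Then $\rho(H)\le\rho(H')+\max_e\rho(H_e)$.*

*(d) If $H$ has no $K_4$ minor, then $\rho(H)\le1$.*

*Proof.* (a) A system on a subgraph extends to $H$ by trivial relations, so monotonicity follows from (F1). Let $k$ be the maximum of $\rho$ over the blocks, and let $x\in N_0^k(P)$. By (F1), the restriction of $x$ to the variables of each block is the mean of a random integer solution. These solutions can be glued at the cut nodes. Finally, a single edge has $\rho=0$.

(b) Split $v$ into one pendant node for each incident edge. By (a), the resulting multigraph has parameter $k:=\rho(H-v)$. Each face $P\cap\{x_v=\epsilon\}$ is, up to repeating a constant coordinate, the polytope of a system on this multigraph. So it has rank at most $k$ by (F1). Now (F2) and (F3) give $N_0^{k+1}(P)=P_I$.

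(c) Let $k:=\max_e\rho(H_e)$. Form the $H'$-system whose relation on $e$ is the set of integer solutions of the subsystem on $H_e$. Its polytope has the same integer points as $P$, and contains $N_0^k(P)$ by (F1).

(d) Let $x\in N_0(P)$. For $e=ab$, let $[l_e,h_e]$ be the range of $\Pr[z_a\ne z_b]$ over all random $z\in R_e$ with mean $x|_{V_e}$. Every cycle $C$, including a pair of parallel edges, has $\rho(C)\le1$ by (a) and (b). So on the variables of $C$, the point $x$ is the mean of a random integer solution. In any solution, the number of edges of $C$ whose ends differ is even. Hence

$$\sum_{e\in F}(1-l_e)+\sum_{e\in E(C)\setminus F}h_e\ge1\qquad\text{for all }F\subseteq E(C)\text{ with }|F|\text{ odd}.\tag{1}$$

We shrink the intervals to points, one at a time, while keeping (1). Give each edge $f$ an even copy of length $h_f$ and an odd copy of length $1-l_f$. Call a walk odd if it uses odd copies an odd number of times. By (1) and $h_f+1-l_f\ge1$, every odd closed walk has length at least one.

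For $e=ab$, let $\alpha$ and $\beta$ be the least lengths of an odd and of an even $a$–$b$ path avoiding both copies of $e$; these may be infinite. Then $1-\alpha\le h_e$, $l_e\le\beta$ and $1-\alpha\le\beta$. So there is $d_e\in[l_e,h_e]$ with $1-\alpha\le d_e\le\beta$. Replacing both $l_e$ and $h_e$ by $d_e$ preserves (1).

At the end, (1) forces parallel edges to have equal values, so we may identify them. Add a node $o$ adjacent to all nodes, and put $d_{oa}:=x_a$. The new graph has no $K_5$ minor. By the theorem of Barahona and Mahjoub [5], its cut polytope is defined by $0\le d\le1$ and the inequalities (1), with $l=h=d$, for its chordless cycles. The chordless cycles through $o$ are triangles $oab$. Their inequalities hold because $x_a,x_b,d_{ab}$ come from a distribution.

Thus there is a random $z\in\{0,1\}^{V(H)}$ with means $x_a$ and with $\Pr[z_a\ne z_b]=d_{ab}$ on every edge. Since $d_e$ lies in the original interval, we can glue to it a distribution on each $R_e$ with mean $x|_{V_e}$. Hence $x\in P_I$. □

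### 2.2 Directions for lower bounds

Fix a graph $G$ and an operator $\mathcal N$, and let $K_k:=K(\mathcal N^k(G))$. We identify stable sets with their incidence vectors. For a family $S$ of stable sets, put

$$\Sigma(S):=\sum_{s\in S}\hat s,\qquad\langle S\rangle:=\operatorname{span}\{\hat s:s\in S\},\qquad S^{v=\epsilon}:=\{s\in S:s_v=\epsilon\},$$

$$\Lambda_k(S):=\{y:\ \mu\Sigma(S)\pm y\in K_k\text{ for all large }\mu\}.$$

The set $\Lambda_k(S)$ is a linear space containing $\langle S\rangle$. Two observations follow from its definition.

**(O1)** We have $e_v\in\Lambda_0(S)$ if $s_v$ takes both values on $S$ and every edge at $v$ is disjoint from some member of $S$.

**(O2)** Suppose a valid inequality for $\mathrm{STAB}(G)$ is tight on $S$ and has a nonzero coefficient at $v$. If $e_v\in\Lambda_k(S)$, then the $\mathcal N$-rank of $G$ exceeds $k$.

**Lemma 5.**

*(a) Let $\mathcal N=N_0$. If for every node $v$ there is $\epsilon$ with $y\in\langle S\rangle+\Lambda_k(S^{v=\epsilon})$, then $y\in\Lambda_{k+1}(S)$.*

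*(b) Let $\mathcal N=N_+$. Let $z$ be a stable set and let $a,b$ be distinct nodes such that*

- *$\hat z\equiv-e_a\equiv-e_b$ modulo $\langle S\rangle$;*
- *$\hat z\in\Lambda_k(S^{v=z_v})$ for every node $v$;*
- *$e_a\in\Lambda_k(S^{b=\epsilon})$ and $e_b\in\Lambda_k(S^{a=\epsilon})$ for both values of $\epsilon$.*

*Then $e_a\in\Lambda_{k+1}(S)$.*

*Proof.* (a) Fix $v$. Since $\langle S\rangle=\langle S^{v=0}\rangle+\langle S^{v=1}\rangle$, we can write $y=y^0+y^1$ with $y^\epsilon\in\Lambda_k(S^{v=\epsilon})$. For large $\mu$, the two vectors $\mu\Sigma(S^{v=\epsilon})\pm y^\epsilon$ lie in $K_k$. They lie on its face $x_v=\epsilon x_0$, because their average does. Add over $\epsilon$ and apply (F2).

(b) For either sign, consider

$$Y:=\mu\sum_{s\in S}\hat s\hat s^T+e_ae_b^T+e_be_a^T\pm\hat z\hat z^T.$$

This matrix is symmetric, and $\operatorname{diag}(Y)=Ye_0=\mu\Sigma(S)\pm\hat z$. By hypothesis, $Ye_v$ differs from $\mu\Sigma(S^{v=1})$ by a fixed vector of $\Lambda_k(S^{v=1})$. Likewise, $Y(e_0-e_v)$ differs from $\mu\Sigma(S^{v=0})$ by a fixed vector of $\Lambda_k(S^{v=0})$. So both lie in $K_k$ for large $\mu$.

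The range of $Y$ lies in $U:=\langle S\rangle+\mathbb Re_a$. If $0\ne\xi\in U$ is orthogonal to $\langle S\rangle$, then $\xi_a=\xi_b=-\xi^T\hat z\ne0$, and so $\xi^TY\xi=(2\pm1)\xi_a^2>0$. On all other nonzero vectors of $U$, the form $\sum_s(\xi^T\hat s)^2$ is positive. By compactness of the unit sphere, $Y$ is positive definite on $U$ for large $\mu$, and hence positive semidefinite. Therefore $\hat z\in\Lambda_{k+1}(S)$, and the same holds for $e_a$. □

## 3 Classes of bounded rank

We show that $\rho$ is bounded on graphs with no $X_\ell$ minor and no $\Delta_\ell$ minor. The first step is a reduction to 3-connected graphs, for which we need a well-known fact.

**Lemma 6.** *For any two edges $e,f$ of a 3-connected graph $T$, there is a $K_4$ minor of $T$ in which $e$ and $f$ survive as distinct edges.*

*Proof.* Take a cycle $C$ through $e$ and $f$. Since $T-e-f$ is connected, it contains a path joining the two components of $C-e-f$ with no inner node on $C$. Let $p,q$ be its ends. We now have three internally disjoint $p$–$q$ paths, with $e$ and $f$ on different ones. At least two of them have inner nodes. Since $T-p-q$ is connected, some further path joins the interiors of two of them and otherwise avoids all three. This gives a subdivision of $K_4$ with $e$ and $f$ on different subdivided edges. □

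**Proposition 7.** *Let $H$ be a graph with no $X_\ell$ minor and no $\Delta_\ell$ minor, and let $\kappa\ge1$. Suppose $\rho(T)\le\kappa$ for every 3-connected graph $T$ that has a subdivision in $H$. Then*

$$\rho(H)\le\psi(\kappa):=(6\ell+1)(\kappa+3)+1.$$

*Proof.* By Lemma 4(a), we may assume that $H$ is 2-connected. A *network* is a multigraph with two terminals that is 2-connected once a new edge is added between them; a single edge is also a network. We use Tutte's decomposition [19] in the following form. Every network with more than one edge arises from a *skeleton* by replacing its edges with smaller networks. The skeleton is two edges in series, two edges in parallel, or a 3-connected graph minus the edge between the terminals. In the last case we call the network *rigid*.

Delete one edge of $H$, take its ends as terminals, and decompose the resulting network recursively. Call the networks that occur *members*. Each 3-connected graph in the decomposition has a subdivision in $H$, so every skeleton has $\rho\le\kappa$.

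The *depth* $\delta(B)$ of a member $B$ is the largest $m$ for which there are members $B=B_0\supset B_1\supset\dots\supset B_m$ such that $B_1,\dots,B_m$ are rigid and consecutive members have no common terminal. We first prove, by induction on depth, that

$$\rho(B)\le(\delta(B)+1)(\kappa+3).\tag{2}$$

Let $s,t$ be the terminals of $B$. Call a member inside $B$ *inner* if it contains neither $s$ nor $t$. Every other member inside $B$ has $s$ or $t$ as a terminal.

First replace each maximal rigid inner member by an edge. These members have depth at most $\delta(B)-1$, so in Lemma 4(c) this costs at most $\delta(B)(\kappa+3)$. What remains of each maximal inner member is series-parallel. Replace these by edges too, at a cost of at most one by Lemma 4(d).

The remaining multigraph $B'$ is assembled from skeletons. Each is attached to its parent skeleton at two nodes, one of which is $s$ or $t$. Hence every block of $B'-s-t$ is a subgraph of a skeleton, and $\rho(B')\le\kappa+2$. This proves (2).

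Restoring the deleted edge of $H$ costs at most one, by Lemma 4(a),(b). It remains to show that every depth is at most $6\ell$.

Suppose there is a sequence as above with $m=6\ell+1$. For $1\le i\le6\ell$, let $A_i$ be formed by the edges of $B_i$ outside $B_{i+1}$. The graphs $A_i$ and $A_{i+1}$ share exactly the terminals of $B_{i+1}$, and nonconsecutive ones are disjoint. Add to $A_i$ an edge $e$ between the terminals of $B_i$ and an edge $f$ between those of $B_{i+1}$. The result $A_i^+$ is 2-connected. A cycle through $e$ and $f$ therefore gives two disjoint paths in $A_i$ between the terminal pairs, each of positive length.

The skeleton of $B_i$, together with $e$, is a 3-connected minor of $A_i^+$. In this minor, $f$ can be taken as the edge whose network contains $B_{i+1}$: contract two disjoint, possibly trivial, paths from the terminals of that network to those of $B_{i+1}$. By Lemma 6, deletions and contractions inside $A_i$ reduce it to $K_4-e-f$. There are two possible outcomes.

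- If $e$ and $f$ are disjoint in $K_4$, we obtain a *cross*: all four edges between the two terminal pairs.
- If $e=vu$ and $f=vu'$, we obtain a *triangle step*: a triangle $uu'c$ and the edge $cv$.

Among $A_2,A_4,\dots,A_{6\ell}$, either $\ell$ give crosses or $2\ell$ give triangle steps. Reduce these accordingly, and reduce every other $A_i$ to its two paths. In the first case, contracting those paths gives $X_\ell$. In the second case we obtain two rails, and $\ell$ of the triangles have their edge $uu'$ on the same rail. The odd-numbered $A_i$ supply an edge on each rail before each triangle step, so we obtain a $\Delta_\ell$ minor. Both cases contradict the hypothesis. □

The next proof finds a three-row grid in a long sequence of nested 3-connected graphs. This step is essentially the three-row case of Rambaud's theorem [16]. We give a direct argument in the style of [14].

**Theorem 8.** *For every $\ell$, the parameter $\rho$ is bounded on the graphs with no $X_\ell$ minor and no $\Delta_\ell$ minor.*

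*Proof.* Let $G$ be such a graph. Graphs excluding a fixed planar minor have bounded tree-width [17]. So $G$ has a rooted tree-decomposition whose bags $W_t$ have size at most $w=w(\ell)$. For $D\subseteq V(G)$, let $\partial D$ be the set of nodes outside $D$ with a neighbour in $D$. Let $D(t)$ be the set of nodes that appear only in bags at $t$ or below it. Then $|\partial D(t)|\le w$.

A *core* is a subgraph of $G$ that is a subdivision of a 3-connected graph $T$. Its *value* is $\rho(T)$, and its *branch nodes* are its nodes of degree at least three. By Proposition 7, if $\rho(G)>\psi(\kappa)$, then $G$ has a core of value greater than $\kappa$.

Moreover, if a core $F$ has value greater than $\psi(\kappa)+w$ and $|W|\le w$, then $F-W$ contains a core of value greater than $\kappa$. To see this, delete from $T$ the branch nodes in $W$, and one end of each edge whose path has an inner node in $W$. At most $w$ nodes are deleted, and the remainder has a subdivision in $F-W$. Now apply Lemma 4(b) and Proposition 7.

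Suppose $\rho(G)$ is very large in terms of $\ell$. Start with a core $F_1$ of large value and $D_1:=V(G)$. Given $F_i$, let $t$ be the deepest tree node such that $D(t)$ contains all branch nodes of $F_i$. Choose a core $F_{i+1}\subseteq F_i-W_t$ of large value. It is connected, and its branch nodes are branch nodes of $F_i$. Hence it lies in $D_{i+1}:=D(t')$ for some child $t'$ of $t$. By the choice of $t$, some branch node $b_i$ of $F_i$ is outside $D_{i+1}$.

We thus obtain sequences, as long as we wish, with

$$F_{i+1}\subseteq F_i,\qquad D_{i+1}\subseteq D_i,\qquad V(F_i)\subseteq D_i,\qquad|\partial D_i|\le w,\qquad b_i\in D_i\setminus D_{i+1}.$$

These properties pass to subsequences. For $i<j$, let

$$p(i,j):=\min\{|\partial E|:\ D_j\subseteq E\subseteq D_i\}\le w.$$

By Menger's theorem, this is the maximum number of disjoint paths from $\partial D_i$ to $\partial D_j$. By Ramsey's theorem, we may assume that $p(i,j)=p$ for all $1\le i<j\le m$, with $m$ still as large as we wish.

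Fix a family $\mathcal Q$ of $p$ disjoint paths from $\partial D_1$ to $\partial D_m$. Fix sets $E_i$ with $D_{i+1}\subseteq E_i\subseteq D_i$ and $|\partial E_i|=p$. Every path of $\mathcal Q$ meets $\partial E_i$. So each meets it exactly once, and together they cover it. It follows that each path meets $E_i$ in a final segment, possibly empty.

Consider a *layer* $L=E_i\setminus E_j$, where $j=i+w+2<m$. It contains the $w+1$ nodes $b_{i+1},\dots,b_{j-1}$, so one of them, say $b_h$, is not in $\partial E_j$. The core $F_h$ lies in $E_i$. It contains three internally disjoint paths from $b_h$ to a branch node of $F_{j+1}$, which lies in $E_j$. Stop these paths when they first reach $\partial E_j$. This gives a connected subgraph of $G[L]$ meeting three paths of $\mathcal Q$.

Call two paths of $\mathcal Q$ *linked* in $L$ if a path of $G[L]$ joins them and has no inner node on any path of $\mathcal Q$. By the preceding paragraph, there are distinct $Q_1,Q_2,Q_3\in\mathcal Q$ such that $Q_2$ is linked in $L$ to both $Q_1$ and $Q_3$.

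For large $m$, the same triple occurs in $2(2\ell+1)$ disjoint layers, which the paths traverse in order. Use links $Q_1Q_2$ and $Q_2Q_3$ in alternate layers. This gives a $3\times(2\ell+1)$ grid minor. That grid has a $\Delta_\ell$ minor, with the outer rows as rails and with $c_i$ formed from columns $2i+1$ and $2i+2$ of the middle row. This is a contradiction. □

## 4 Graphs of large rank

In each construction, $S$ is a family of stable sets that are tight for one valid inequality. For a partial $0,1$ assignment $\tau$ to the nodes, $S_\tau$ denotes the members of $S$ that agree with $\tau$. We consider only assignments with $S_\tau\ne\emptyset$. A set of nodes is *clean* if $\tau$ assigns none of them. Unless stated otherwise, $\equiv$ denotes congruence modulo $\langle S_\tau\rangle$.

### 4.1 Minors of crossed ladders

Let $G_m$ consist of *cells* $\{a_i,a_i',b_i\}$ for $1\le i\le m$. Its edges are the $a_ia_i'$ and, for $i<m$, all four edges between $\{a_i',b_i\}$ and $\{a_{i+1},b_{i+1}\}$. This graph is a minor of $X_{2m-1}$: in every second square, starting with the first, delete the diagonals and contract one rail edge. Similar chains occur in the study of triangle-free graphs with small stability number [15].

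**Proposition 9.** *If $m\ge2^{k+2}$, then $r_+(G_m)>k$.*

*Proof.* For a stable set, let $L_i$ and $R_i$ indicate whether it meets $\{a_i,b_i\}$ and $\{a_i',b_i\}$, respectively. It has at most $L_i+R_i$ nodes in cell $i$, and $R_i+L_{i+1}\le1$. So $\sum_vx_v\le m+1$ is valid.

Let $S$ consist of the sets obtained as follows. Choose bits $\beta_0=0,\beta_1,\dots,\beta_{m-1},\beta_m=1$, and fill the cells according to the table.

| $(\beta_{i-1},\beta_i)$ | nodes chosen in cell $i$ |
|---|---|
| $(1,0)$ | none |
| $(0,0)$ | $\{a_i\}$ |
| $(1,1)$ | $\{a_i'\}$ |
| $(0,1)$ | $\{a_i,b_i\}$ or $\{a_i',b_i\}$ |

These sets are stable and have size $m+1$.

Let $I=[p,q]$ be an interval of clean cells, and call $i$ *interior* if $p<i<q$. In a member of $S_\tau$, we can change $\beta_p,\dots,\beta_{q-1}$ and the choices inside $I$ freely. The last row of the table gives

$$e_{a_i}\equiv e_{a_i'}\tag{3}$$

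for interior $i$. Comparing $(\beta_{i-1},\beta_i,\beta_{i+1})=(1,1,0)$ with $(1,0,0)$ gives

$$e_{a_i'}\equiv e_{a_{i+1}}\tag{4}$$

when $i$ and $i+1$ are interior. We claim that if $I$ has $2^{k+2}$ cells, then these mutually congruent vectors lie in $\Lambda_k(S_\tau)$. By (O2), this suffices.

For $k=0$, take $i=p+2$. The coordinate $a_i$ takes both values. With $(\beta_{i-1},\beta_i)=(1,0)$, cell $i$ is empty, and cell $i-1$ can be either $\{a'_{i-1}\}$ or $\{a_{i-1},b_{i-1}\}$. So (O1) applies to $a_i$.

For the inductive step, split $I$ into halves $[p,j]$ and $[j+1,q]$, each with $2^{k+2}$ cells. Take a member of $S_\tau$ with $(\beta_{j-1},\beta_j,\beta_{j+1})=(1,1,0)$, and remove $a_j'$ to obtain $z$. Then $z\cup\{a_j'\}$ and $z\cup\{a_{j+1}\}$ both belong to $S_\tau$.

We apply Lemma 5(b) to $z$ and the nodes $a_{j-1},a_{j+2}$. Its first hypothesis follows from (3) and (4). Each of these two nodes takes both values on $S_\tau$, and fixing one leaves the other interior to a clean half. So the third hypothesis holds by induction.

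For the second hypothesis, fix a node $v$ and put $S':=S_\tau^{v=z_v}$. By left–right symmetry, assume that $v$ lies in a cell of index at most $j$. The family $S'$ contains $z\cup\{a_{j+1}\}$, which has $\beta_j=0$. It also has a member with $\beta_j=1$. Indeed, if $v\ne a_j'$, take $z\cup\{a_j'\}$. If $v=a_j'$, take a member of $S_\tau$ whose cell $j$ is $\{a_j,b_j\}$.

The right half remains clean, and both values of $\beta_j$ are available. So the derivations of (3) and (4) remain valid for $i=j+1$, and

$$\hat z\equiv-e_{a_{j+1}}\equiv-e_{a_{j+1}'}\equiv-e_{a_{j+2}}\pmod{\langle S'\rangle}.$$

By induction, $e_{a_{j+2}}\in\Lambda_k(S')$. Hence $\hat z\in\Lambda_k(S')$, as required. □

### 4.2 Triangle ladders

From now on we use the name of a node for its $0,1$ value as well. In $\Delta_\ell$, call $\{u_i,v_i,c_i\}$ the $i$th *cell* and $\sigma_i:=(u_i,v_i)$ the $i$th *state*. Every stable set satisfies

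$$g_i:=(1-u_i)(1-v_i)-c_i-u_{i+1}v_{i+1}\ge0.$$

Indeed, $c_i\le(1-u_i)(1-v_i)$, and $u_{i+1}=v_{i+1}=1$ forces cell $i$ to be empty. The quadratic terms telescope:

$$\sum_{i<\ell}g_i=\sum_{i<\ell}(1-u_i-v_i-c_i)+u_0v_0-u_\ell v_\ell.\tag{5}$$

The following moves respect stability and make the corresponding $g_i$ zero.

- **(A)** From any $\sigma_i$, go to $\sigma_{i+1}=(1-u_i,1-v_i)$, with $c_i=0$.
- **(B)** From any $\sigma_i$, go to $\sigma_{i+1}=(0,0)$, with $c_i=(1-u_i)(1-v_i)$.
- **(C)** From $\sigma_{i-2}=(0,0)$, go to any $\sigma_i$ in two steps, with $c_{i-2}=1$, $\sigma_{i-1}=(0,1-v_i)$ and $c_{i-1}=(1-u_i)v_i$.

By (B) and (C), any two states can be connected in any prescribed number of steps that is at least three.

Suppose a graph contains $\Delta_\ell$, with further edges incident to it only at $u_0,v_0,u_\ell,v_\ell$. Let $S$ be the family of stable sets that satisfy $g_i=0$ for all $i$, together with any conditions that involve no other nodes of $\Delta_\ell$ than these four. Call $i$ *deep* if the cells $i-5,\dots,i+4$ exist and are clean.

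**Lemma 10.** *If $i$ is deep, then $c_i$ takes both values on $S_\tau$, $e_{c_i}\equiv e_{c_{i-1}}$, and $e_{c_i}\in\Lambda_0(S_\tau)$.*

*Proof.* Alter a member of $S_\tau$ between $\sigma_{i-5}$ and $\sigma_{i+4}$ so that $\sigma_{i-2}=\sigma_{i+1}=(0,0)$. Connect these two states by (C) followed by (B). The four choices of $\sigma_i$ give four members of $S_\tau$ that agree outside the cells $i-1$ and $i$. In these two cells they are

$$\{v_{i-1},c_i\},\qquad\{v_{i-1},u_i\},\qquad\{u_i,v_i\},\qquad\{c_{i-1},v_i\}.$$

Hence $e_{c_i}\equiv e_{u_i}\equiv e_{c_{i-1}}$. None of the four contains $u_{i+1}$, so they also verify (O1) for $c_i$. □

**Proposition 11.** *If $\ell\ge10\cdot2^k$, then $r_0(\Delta_\ell)>k$.*

*Proof.* By (5), the inequality $\sum_ig_i+(1-u_0v_0)+u_\ell v_\ell\ge0$ is linear. It is valid and has coefficient $-1$ at every $c_i$. Let $S$ be its family of tight stable sets, which is nonempty by (B) and (C).

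In a run of consecutive clean cells, the vectors $e_{c_i}$ with $i$ deep in the run are congruent by Lemma 10. We claim that they lie in $\Lambda_k(S_\tau)$ if the run has $10\cdot2^k$ cells. Lemma 10 gives the case $k=0$.

Suppose the run has $10\cdot2^{k+1}$ cells. Let $v$ be any node, and let $\epsilon$ be a value it takes on $S_\tau$. One half of the run avoids $v$. By induction, the vectors $e_{c_i}$ with $i$ deep in that half lie in $\Lambda_k(S_\tau^{v=\epsilon})$. Lemma 5(a) completes the induction, and (O2) finishes the proof. □

### 4.3 Planar graphs

We shall see that $N$ handles a single triangle ladder in two rounds. The situation changes when ladders meet in threes.

**Proposition 12.** *For every even $w\ge4$ and every $j\ge0$, there is a planar graph $G$ with $O(w^22^j)$ nodes and path-width $O(w)$ such that $r_+(G)\ge w+jw/2$.*

*Proof.* **The graph.** Take $3w2^j$ cycles of length $2w$, called *rings*. Denote the nodes of ring $i$ by $(i,x)$, where $x\in\mathbb Z_{2w}$. Join $(i,x)$ to $(i+1,x)$ when $i+x$ is even. Suppress the nodes of degree two in the first and last rings. The result is a cubic planar graph $\Gamma$.

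The nodes with $x\in\{2y,2y+1\}$ form a path that passes through the rings in order. We call these $w$ disjoint paths *columns*. Three consecutive rings induce a 2-connected subgraph, which we call a *band*.

An *arm* is a copy of $\Delta_{40}$ with an extra node $q$ adjacent to $v_0$. Its *ports* are $\{u_0,q\}$ and $\{u_{40},v_{40}\}$. To obtain $G$, replace each node $J$ of $\Gamma$ by three nonadjacent nodes $p_1,p_2,p_3$, placed in the three angles at $J$. Replace each edge by an arm drawn along it. The port of the $h$th arm at $J$ is identified with $\{p_1,p_2,p_3\}\setminus\{p_h\}$, in the way that respects the drawing. Then $G$ is planar.

The *tile* of $J$ consists of $p_1,p_2,p_3$ and the nearer halves of the three arms, where each arm is divided between cells $19$ and $20$. The tiles partition $V(G)$ and have bounded size, which gives the node count. Taking the tiles of two consecutive rings as a bag gives the bound on path-width.

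**The inequality.** Add up the following functions, all of which are nonnegative on stable sets:

- every $g_i$, and $u_0(1-v_0-q)$, for each arm;
- $1-p_1-p_2-p_3+p_1p_2+p_1p_3+p_2p_3$, for each node of $\Gamma$.

The last function vanishes unless $p_1=p_2=p_3$. By (5), the quadratic terms in the sum cancel. We obtain a valid linear inequality with coefficient $-1$ at every node $c_i$. Let $S$ be its family of tight stable sets, which is nonempty by (B) and (C). Lemma 10 applies to every arm.

**A clean tile.** Suppose the tile of $J$ is clean, and fix a member of $S_\tau$. For each value $p\in\{0,1\}^3$ of $(p_1,p_2,p_3)$, we define a stable set $F(p)$ by changing this member inside the tile.

- In an arm that starts at $J$, put $v_0=1-q$. Use (A) up to $\sigma_{10}$, and then (B). Return to the old state $\sigma_{19}$ in a way that does not depend on $p$.
- In an arm that ends at $J$, go from the old state $\sigma_{20}$ to $\sigma_{29}=(0,0)$ in a way that does not depend on $p$. Use (C) to reach $\sigma_{31}=(1-u_{40},1-v_{40})$, and then use (A) up to $\sigma_{40}$.

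Then $F(p)\in S_\tau$ whenever the entries of $p$ are not all equal.

Call $c_{10}$ in the first case, and $c_{30}$ in the second, the *marked* node of the arm at $J$. Let $d_h$ be the unit vector of the marked node of arm $h$. The value of this node is $p_\alpha(1-p_\beta)$, where $\{\alpha,\beta,h\}=\{1,2,3\}$. Every other coordinate of $F$ in arm $h$ is constant or equals $p_\gamma$ or $1-p_\gamma$ for some $\gamma\ne h$.

Put $z:=F(0,0,0)$. The alternating sum over the face $p_3=0$ gives

$$\hat z-\widehat{F(1,0,0)}-\widehat{F(0,1,0)}+\widehat{F(1,1,0)}=-d_3,\tag{6}$$

and the faces $p_1=0$ and $p_2=0$ give the analogous identities. Hence $-\hat z\equiv d_1\equiv d_2\equiv d_3$. Write $d_J$ for any one of these three unit vectors. If $J$ and $J'$ are adjacent and both tiles are clean, then Lemma 10, applied along their common arm, gives $d_J\equiv d_{J'}$.

For every node $v$, there is an index $h$ such that arm $h$ avoids $v$ and the coordinate $v$ of $F$ is constant on the face $p_h=0$. Indeed, if this coordinate is $p_\alpha$, $1-p_\alpha$ or $p_\alpha(1-p_\beta)$, take $h=\alpha$. If it is constant, take any arm avoiding $v$. For this $h$, identity (6) or its analogue gives

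$$\hat z\equiv-d_h\pmod{\langle S_\tau^{v=z_v}\rangle}.\tag{7}$$

**The induction.** Let $I$ consist of $3w2^i$ consecutive rings, and suppose that $t<w$ of their tiles are not clean. Then $I$ contains a clean band, and some column is clean within $I$. So all vectors $d_J$, with $J$ on a clean ring of $I$, are congruent. We prove by induction on $k+i$ that they lie in $\Lambda_k(S_\tau)$ whenever

$$0\le k\le w-1-t+iw/2.$$

For $k=0$ this is Lemma 10, so let $k\ge1$.

Suppose first that $t=w-1$. Then $i\ge1$, and one half of $I$ has $t'\le w/2-1$ tiles that are not clean. Since $w-1-t'+(i-1)w/2\ge iw/2\ge k$, the induction hypothesis applies to that half, and the claim follows.

Now suppose that $t\le w-2$. After one more node is fixed, the induction hypothesis applies to $I$ with $k-1$. Choose $J$ on the middle ring of a clean band in $I$, and $J'$ on another ring of this band. We apply Lemma 5(b) to the set $z$ constructed at $J$ and the marked nodes that define $d_J$ and $d_{J'}$.

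The first hypothesis has been checked. Either marked node takes both values by Lemma 10, and fixing it leaves the ring of the other clean. So the third hypothesis holds by induction.

For the second hypothesis, fix a node $v$, put $S':=S_\tau^{v=z_v}$, and take $h$ as in (7). Delete from the band the node whose tile contains $v$, if there is one. The remainder is connected, has clean tiles, and contains a whole ring. By induction, $d_{J''}\in\Lambda_{k-1}(S')$ for every $J''$ in the remainder.

If $v$ is outside the tile of $J$, these vectors include $d_h$. Otherwise arm $h$ is still clean, and its other end $J''$ lies in the remainder. Lemma 10 then gives $d_h\equiv d_{J''}$ modulo $\langle S'\rangle$. In both cases (7) yields $\hat z\in\Lambda_{k-1}(S')$. This completes the induction.

Finally, take $\tau$ empty and $i=j$. By (O2), $r_+(G)>w-1+jw/2$. □

## 5 Growth rates and the rank conjecture

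The last ingredient shows what symmetry contributes: it allows distributions to be glued along two nodes instead of one.

**Proposition 13.** *Every minor $G$ of a triangle ladder has $r(G)\le2$.*

*Proof.* Consider path-decompositions with the following properties. Bags have at most four nodes, and consecutive bags share at most two. Each nonempty bag has a *pivot*, a node that belongs to every two-node intersection of the bag with a neighbouring bag.

The graph $\Delta_\ell$ has such a decomposition. Its bags are alternately $\{u_i,u_{i+1},c_i,v_i\}$, with pivot $v_i$, and $\{u_{i+1},v_i,v_{i+1}\}$, with pivot $u_{i+1}$. The properties survive deletions, since deleting a pivot leaves its bag with no two-node intersections. They survive contractions, since the new intersections are images of the old ones. So $G$ has such a decomposition.

Let $x\in N^2(G)$, with $\hat x=Ye_0$ and $Y\in M(N(G))$. Let $W$ be a bag with pivot $a$. The graph $G[W\setminus\{a\}]$ has at most three nodes, so its rank is at most one. Hence the restrictions of $Ye_a$ and $Y(e_0-e_a)$ to $\{0\}\cup W$ are nonnegative combinations of vectors $\hat s$, where $s$ is stable in $G[W]$ and contains or avoids $a$, respectively.

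Their sum defines a random stable set of $G[W]$ with mean $x|_W$. It contains both $a$ and $b$ with probability $Y_{ba}$, for every $b\in W$. If consecutive bags share $\{a,b\}$, then each assigns this event the probability $Y_{ab}$ or $Y_{ba}$, and these are equal. So the distributions can be glued, and $x\in\mathrm{STAB}(G)$. □

*Proof of Theorems 1 and 2.* Since $r_+\le r\le r_0\le\rho$, it suffices to prove the upper bounds for $\rho$. In the first case, use Theorem 8.

An $n$-node graph of tree-width at most $t$ has a set of at most $t+1$ nodes whose deletion leaves components with at most $n/2$ nodes. By Lemma 4(a),(b) and recursion,

$$\rho(G)\le(t+1)\log_2n.\tag{8}$$

Together with [17], this covers the second case. In a proper minor-closed class, deleting $O(\sqrt n)$ nodes leaves components with at most $2n/3$ nodes [1]. The same recursion gives $O(\sqrt n)$ in the third case. In the fourth case, $\rho(G)\le n$.

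For the lower bounds, Proposition 9 gives $r_+(\mathcal G,n)=\Omega(\log n)$ if $\mathcal G$ contains all crossed ladders. Proposition 11 gives $r_0(\mathcal G,n)=\Omega(\log n)$ if it contains all triangle ladders. Proposition 12 with $j=0$ gives $r_+(\mathcal G,n)=\Omega(\sqrt n)$ if it contains all planar graphs. For the class of all graphs, $r_+(\mathcal G,n)\ge\lfloor n/3\rfloor$ by [3].

Finally, Propositions 9 and 13 show that the minors of triangle ladders do not include all crossed ladders. So they form the smallest exceptional class, and Proposition 13 bounds their $N$-rank. □

*Proof of Theorem 3.* The upper bound is (8). Let $c\ge1$ be an absolute constant such that the graph of Proposition 12 has path-width at most $cw$ and at most $cw^22^j$ nodes. If $t<4c$, use $G_{\lfloor n/3\rfloor}$ and Proposition 9. Otherwise, let $w$ be the largest even integer not exceeding $t/c$, and let $j:=\lfloor\frac13\log_2n\rfloor$. The resulting graph has at most $n$ nodes, tree-width at most $t$, and $N_+$-rank $\Omega(t\log n)$. □

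The graph $X_\ell$ is a subgraph of a chain of copies of $K_4$ glued along edges, so it has no 3-connected minor other than $K_4$. This gives a complete answer, for all three operators, when one 3-connected graph is excluded.

**Corollary 14.** *Let $H$ be 3-connected. On the graphs with no $H$ minor, the worst-case ranks of $N_0$, $N$ and $N_+$ are at most one if $H=K_4$. They are $\Theta(\log n)$ if $H$ is any other planar graph, and $\Theta(\sqrt n)$ if $H$ is not planar.*

**Remark 15.** Neither family can be dropped from Theorem 1. We have seen that some crossed ladder is a minor of no triangle ladder. Conversely, $\Delta_{11}$ is a minor of no crossed ladder. A cycle in a crossed ladder contains both $u_i$ and $v_i$ for every index strictly between its extreme indices. So at most eight of its nodes have a neighbour off the cycle. In a model of $\Delta_{11}$, take a cycle representing $c_0u_1\cdots u_{10}c_{10}v_{10}\cdots v_0$. The branch sets of the pairs $\{c_i,v_i\}$, for $1\le i\le9$, would supply nine such nodes.

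Theorem 8 is not specific to stable sets. Taking $R_e=\{(a,b,ab):a,b\in\{0,1\}\}$, it also bounds the $N_0$-rank of the standard linearization of an unconstrained $0,1$ quadratic program whose interaction graph has no $X_\ell$ minor and no $\Delta_\ell$ minor.

For $N$ and $N_+$, our classification leaves open the larger classes that contain all triangle ladders but not all crossed ladders. On these classes the $N_0$-rank is $\Theta(\log n)$, and the other two ranks are $O(\log n)$. We do not know whether those ranks are always either bounded or logarithmic. Nor do we know whether some minor-closed class has bounded $N_+$-rank and unbounded $N$-rank.
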